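# Co-Optimization on Shared Data: Polynomial Rates for Three Configurations, Logarithmic Rates for Four or More

Claude

*Autonomous unpublished manuscript*

## Abstract

When all configurations of a contextual bandit are retrained on one growing dataset, deploying one changes the value of the others. The guarantees for COMAS assume that these values settle at a polynomial rate, and leave open whether the coupled dynamics deliver this under misspecification. We determine the best possible rate for pools of $K$ configurations whose values track a Lipschitz function of the deployment frequencies. For each fixed $K\ge4$ and a sufficiently large regularity constant, the minimax sum of configuration-selection regret and pool-wide value drift is
$$\Theta\big(T/(\log T)^{1/(K-3)}\big).$$
For $K\le3$ it is $O(T^{1-c})$ for some $c>0$. Under a quantitative oracle-alignment condition, the same rates hold for the contextual-bandit regret, although a controller told the right frequencies would pay only $\widetilde O(\sqrt T)$. The lower bound uses misspecified LinUCB learners with polynomially many actions. It covers every controller that chooses a configuration before seeing the context and cannot edit the dataset.

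## 1 Introduction

A contextual bandit learner depends on its model configuration, and the quality of a configuration depends on the data it is fitted to. COMAS (Anonymous, 2027) tunes both together: a meta-controller chooses configurations online, and each is refitted on all data collected so far. If configuration values stabilize fast enough and the pool is aligned with the oracle, its analysis gives regret $\widetilde O(T^{(1+\beta)/2})$, where $\beta<1$ governs episode growth.

For misspecified ridge learners, that analysis obtains stability by assuming that the moments of the collected data converge. Its Appendix B.8.2 notes that deriving this convergence would take a fixed-point argument, and leaves it open. Stability alone is easy to obtain in the pools we study, by freezing the deployment frequencies. The frozen frequencies may, however, favor configurations that are poor on the data they generate. We therefore ask: ***How quickly can any controller make the shared data stable while deploying configurations that are best for those data?*** Three difficulties arise.

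① **Accumulated data move slowly.** One round changes the deployment frequencies by $O(1/t)$. Over $T$ rounds, a controller searching for a fixed point can travel a distance of only $O(\log T)$. The search must therefore economize on distance.

② **Small frequencies are expensive.** Old rounds can be diluted but never removed, so halving a frequency requires doubling the dataset. Uniform bounds near the boundary of the simplex lose logarithmic factors. We avoid this loss with a bisection rule and a route adapted to the cost of dilution.

③ **The controller may know the learners.** It could then try to simulate them on data it has not collected. We construct learners that try an action only when the frequencies are near a point associated with that action, so the relevant rewards stay hidden until the controller gets there.

Our contributions, all for pools with a Lipschitz response (Assumption 1), are as follows.

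- **A lower bound for all controllers.** For $K\ge4$, selection regret plus drift is $\Omega(T/(\log T)^{1/(K-3)})$ in the worst case. So is the contextual-bandit regret, even on oracle-aligned pools.
- **A matching controller and a threshold.** We attain this rate from rewards alone, and obtain a polynomial rate for $K\le3$. The upper bounds on contextual-bandit regret also require alignment (Assumption 2).
- **A single hard instance.** For $K\ge4$, every horizon-free controller fails to reach any polynomial rate on one fixed instance, with constant probability. This version uses infinitely many actions and ridge learners that omit one context type from their fit.

### 1.1 Related Works

**Model selection and shared data.** CORRAL (Agarwal et al., 2017) competes with the best base learner. In our hard pools, each learner has linear regret when run alone, and only a mixture does well. Brennan et al. (2025) and Li et al. (2025) study how sharing data biases comparisons between algorithms. Guo & Xu (2025) show that misspecified LinUCB may fail to converge. Our obstruction is different, since our learners converge under every fixed mixture.

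**Self-consistency and fixed points.** Our target is an analogue of Berk–Nash equilibrium (Esponda & Pouzo, 2016) and performative stability (Perdomo et al., 2020). Transferring Brouwer query bounds (Hirsch et al., 1989) to equilibrium problems is an established technique (Babichenko, 2016). The closest result is that of Anagnostides et al. (2026a), who prove PPAD-hardness and query bounds exponential in the dimension for performative stability. In such query models, grid search is polynomial in the accuracy for every fixed dimension. With accumulating data, we show that the horizon needed for average cost $\epsilon$ is $\exp(\Theta(\epsilon^{-(K-3)}))$.

The slow movement of empirical frequencies is familiar from fictitious play, and there are strong lower bounds for that particular dynamic (Shapley, 1964; Anagnostides et al., 2026b). Our bound covers all controllers. It invokes the randomized query bound of Chen & Teng (2007), and our controller adapts the divide-and-conquer idea of Chen & Deng (2008).

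## 2 Preliminaries

**Contextual bandits.** Contexts $c_t$ are i.i.d. Rewards $y_t\in[0,1]$ have unknown conditional mean $f(c_t,a_t)$. Action sets are finite except in Theorem 2. The oracle value is $\mu^\star=\mathbb E\max_a f(c,a)$.

**Model configurations.** Each configuration $m\in[K]$ maps a dataset to a policy. Let $v_t(m)$ be the mean reward of that policy on a fresh context, after fitting on the first $t$ rounds.

A *controller* chooses $m_t$ before $c_t$ is revealed, and the fitted policy of $m_t$ chooses the action. The controller may randomize, read the entire log, and know the learners and the context distribution. It cannot override actions or edit the dataset. It may switch every round, so all episode schedules are included.

Let $\Delta$ be the probability simplex in $\mathbb R^K$. The deployment frequencies are $p_t=t^{-1}\sum_{s\le t}e_{m_s}\in\Delta$. Throughout, $n=K-1$.

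**Performance measures.** For $g\in[0,1]^K$, write $g^\star=\max_m g(m)$. The contextual-bandit regret, selection regret and drift are
$$\mathfrak R_T=\sum_{t=1}^T\big(\mu^\star-v_{t-1}(m_t)\big),\qquad \mathfrak R_T^g=\sum_{t=1}^T\big(g^\star-g(m_t)\big),\qquad D_T^g=\sum_{t=1}^T\|v_{t-1}-g\|_\infty .$$
As in the COMAS decomposition,
$$\mathfrak R_T\le T(\mu^\star-g^\star)+\mathfrak R_T^g+D_T^g.\tag{1}$$
Besides $\mathfrak R_T$, we study the *co-optimization cost* and the *terminal selection regret*,
$$\mathfrak C_T=\min_{g\in[0,1]^K}\big(\mathfrak R_T^g+D_T^g\big),\qquad \mathfrak S_T=\mathfrak R_T^{v_T}.$$

The cost $\mathfrak C_T$ allows the limiting values to be chosen in hindsight. Its drift covers the whole pool, as do the sufficient conditions in Propositions 3 and 5 of COMAS. If only deployed configurations were charged, one could deploy a single configuration and assign value zero to the rest. The cost $\mathfrak S_T$ charges no drift at all, and judges each configuration by its fit on the final dataset.

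## 3 Bisect-and-Hold: Searching over Deployment Frequencies

The controller moves the frequencies through a grid, tests the configurations along the way, and then holds the mixture it finds.

### 3.1 Steering the Shared Dataset

Fix an integer $N\ge4$ and the grid $\{1/N,\dots,(N-1)/N\}^n$. A grid point $x$ represents the mixture $P(x)$ given by $P_m(x)=x_m\prod_{i<m}(1-x_i)$, where $x_K=1$. We measure distance by
$$d(x,x')=\sum_{i\le n}|\operatorname{logit}x_i-\operatorname{logit}x_i'|.$$

For a route $x^0,x^1,\dots$, set $s_0=\sqrt T$ and $s_{k+1}=s_k\,e^{d(x^k,x^{k+1})}$. To *visit* $x^k$, deploy each $m$ until its total number of steering rounds is $\lceil s_kP_m(x^k)\rceil$.

On the first visit to a point $x$, also deploy each configuration for $S=\lceil N^2\log T\rceil$ test rounds. These are not counted as steering rounds. Let $\hat G(x)\in[0,1]^K$ be the vector of their average rewards.

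### 3.2 Labels and Forcing Boxes

For $g\in[0,1]^K$, define
$$W_K=g(K),\qquad W_i=x_i\,g(i)+(1-x_i)W_{i+1},\qquad \xi_i(x;g)=g(i)-W_{i+1}.$$
Thus $W_1=\langle P(x),g\rangle$, and $\xi_i$ compares configuration $i$ with the mixture of later ones.

A tested point receives a label in $\{\pm1\}^n$. Coordinate $i$ is $+1$ if $x_i=1/N$ and $-1$ if $x_i=1-1/N$. Otherwise it is $+1$ exactly when $\xi_i(x;\hat G(x))\ge0$.

A *box* is a product of grid intervals, each with at least one edge. A *cell* is a box with one edge per side. A cell is *balanced* if both signs occur among its corners in every coordinate. A box with labelled boundary is *forcing* if every labelling of its interior points creates a balanced cell inside it. This can be decided by enumeration.

### 3.3 The Controller

> **Bisect-and-Hold.** Require: horizon $T$, resolution $N$.
>
> 1. Let $B$ be the whole grid.
> 2. While $B$ is not a cell:
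>    - Cut each side with at least two edges at two grid points. One halves its number of edges as evenly as possible. The other is nearest to its midpoint on the logit scale. Ignore cuts at endpoints.
>    - Visit and label the boundaries of the at most $3^n$ sub-boxes, along the route of Lemma 3.
>    - Replace $B$ by a forcing sub-box.
> 3. Take a corner $\hat x$ of $B$. In all remaining rounds, draw $m_t$ independently from $P(\hat x)$.

The first cut shrinks the number of grid points, and the second shrinks the cost of crossing the box.

## 4 Regret Analysis

We state the assumptions and guarantees here and prove them in Appendix A. Write $\delta_t=\sqrt{(\log T)/t}$.

**Assumption 1** (Lipschitz response). *There is a map $G:\Delta\to[0,1]^K$ with $\|G(p)-G(p')\|_\infty\le L\|p-p'\|_1$ such that, under every controller, with probability at least $1-1/T$,*
$$\|v_t-G(p_t)\|_\infty\le L\delta_t\qquad\text{for all }1\le t\le T.$$

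Under any fixed mixture, values then settle at rate $\widetilde O(t^{-1/2})$. This is the favorable regime $\alpha=1/2$ of COMAS, up to logarithms.

**Definition 1** (Self-consistency). *Let $\operatorname{gap}(g,p)=g^\star-\langle p,g\rangle$ and $\operatorname{gap}(p)=\operatorname{gap}(G(p),p)$. A mixture $p$ is self-consistent if $\operatorname{gap}(p)=0$.*

Such a mixture exists by Kakutani's theorem. The function $\operatorname{gap}(g,p)$ is 2-Lipschitz in $g$ for $\|\cdot\|_\infty$ and 1-Lipschitz in $p$ for $\|\cdot\|_1$. Moreover,
$$\mathfrak R_t^g=t\,\operatorname{gap}(g,p_t).\tag{2}$$

**Assumption 2** (Oracle alignment). *For every $p\in\Delta$, $\mu^\star-\max_mG_m(p)\le L\operatorname{gap}(p)$.*

This is a quantitative form of the COMAS condition $g^\star=\mu^\star$, which it implies at every self-consistent mixture.

**Theorem 1** (Minimax rate). *Fix $K$ and $L$, and let $X_T$ be any of $\mathfrak C_T,\mathfrak S_T,\mathfrak R_T$. Constants depend only on $K$ and $L$, and $T$ is sufficiently large.*

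*(a) Suppose Assumption 1 holds, and also Assumption 2 if $X_T=\mathfrak R_T$. With $N$ chosen from $K$ and $T$, Bisect-and-Hold satisfies*
$$\mathbb E X_T\le\begin{cases}C\,T^{1-c},&K\in\{2,3\},\\ C\,T/(\log T)^{1/(K-3)},&K\ge4.\end{cases}$$

*(b) Let $K\ge4$ and $L\ge L_K$, where $L_K$ depends only on $K$. For every controller there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/3$,*
$$\min\{\mathfrak C_T,\mathfrak S_T,\mathfrak R_T\}\ge c\,T/(\log T)^{1/(K-3)}.$$
*The instance has $O(T^{K-1})$ actions. Its configurations are LinUCB learners with $K$-dimensional features of norm at most one.*

**Theorem 2** (A fixed hard instance). *Let $K\ge4$, let $\omega_T\to0$, and fix a controller that does not use the horizon. There is one instance, satisfying Assumptions 1 and 2 with $L=L_K$ for all large $T$, on which, with probability at least $1/4$,*
$$\min\{\mathfrak C_T,\mathfrak S_T,\mathfrak R_T\}\ge \omega_T\,T/(\log T)^{1/(K-3)}\qquad\text{for infinitely many }T.$$
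*It has a compact infinite action set. Its configurations are greedy ridge learners that omit one context type from the regression.*

**Proof outline.** Finding a fixed point to accuracy $1/N$ in dimension $n$ takes order $N^{n-1}$ grid queries. A path of length $\Lambda\ge1$ meets only $O(N\Lambda)$ cells. Since $\Lambda=O(\log T)$, the accuracy is limited by $N^{n-2}\lesssim\log T$, which binds exactly when $n\ge3$. Conversely, our route has length $O(N^{n-2})$ for $n\ge3$ and $O(\log N)$ for $n\le2$. For Theorem 2, we compose hard maps at shrinking scales without increasing the Lipschitz constant.

**Comparison with COMAS.** Under both assumptions, a controller told a self-consistent mixture has all three costs $O(\sqrt{T\log T})$ in expectation (Lemma 4). The larger cost in Theorem 1 is thus due to finding the mixture.

The COMAS guarantees are conditional on stability, and our results do not contradict them. They show that no change of kernel, acquisition rule or episode schedule can secure polynomial rates for both pool-wide drift and selection regret on this class. On the event in Theorem 2, there are no $g$, $C$ and $\alpha>0$, even instance-dependent ones, with $\|v_t-g\|_\infty\le Ct^{-\alpha}$ and $\mathfrak R^g_t\le Ct^{1-\alpha}$ for all $t$.

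## 5 Hard Instances

Let $K\ge4$. The learners below encode $p_t$ in their fitted parameters and then play an action indexed by it.

**Environments.** Let $H:\Delta\to[0,1]^K$ and $\mathcal Q=\Delta\cap T^{-1}\mathbb Z^K$. Put
$$u(p)=\big(1/(1+p_j)\big)_{j\le K},\qquad w(p)=u(p)/\|u(p)\|_2.$$
There are $K+2$ contexts, each of probability $\nu=1/(K+2)$.

| Context | Actions | Reward | Feature $\psi$ used by learner $m$ |
|---|---|---|---|
| Anchor $j\in[K]$ | one action | $1$ | $e_j$ |
| Probe | $j\in[K]$ | $0$ | $e_j$ if $j=m$, otherwise $-e_j$ |
| Payoff | $(j,q)\in[K]\times\mathcal Q$ | Bernoulli$(H_j(q))$ | $w(q)/T$ if $j=m$, otherwise $0$ |

**Configurations.** Learner $m$ computes $V=I+\sum\psi\psi^\top$ and $\hat\theta=V^{-1}\sum\psi y$ over the whole shared dataset, using its own features. It maximizes $\psi^\top\hat\theta+\zeta\|\psi\|_{V^{-1}}$, breaking ties lexicographically. Any exploration scale $\zeta\in[0,K\sqrt{\log T}]$ is allowed. Only $H$ is unknown to the controller.

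**Payoffs.** Call $\Psi:\mathbb R^n\to\mathbb R^n$ *$\varrho$-admissible* if it is 1-Lipschitz for $\|\cdot\|_1$ and $\|\Psi(z)-z\|_1\le\varrho$ everywhere. Let $\varrho_0=1/(2K)$. A $\varrho_0$-admissible map defines an instance through
$$z(p)=(p_i-p_K)_{i\le n},\qquad F(p)=\big(\Psi(z(p)),0\big),\qquad H_m(p)=1-\frac{F_m(p)+2\|F(p)\|_1}{3K}.\tag{3}$$
When $\Psi$ is the identity, a configuration is penalized for its share of the data, and the uniform mixture is self-consistent. We hide the self-consistent mixtures by perturbing the identity slightly.

## 6 Conclusion

For pools with a Lipschitz response, polynomial rates of co-optimization are achievable with three configurations and impossible in the worst case with four. We have determined the exact order for every fixed $K\ge4$.

The results have limits. The exponent for $K\le3$ is not optimized, and the constants depend on $K$. Assumption 1 does not cover every misspecified ridge pool, which restricts the upper bound. The hard instances use many actions and features of very different scales, and we do not claim that they satisfy the COMAS margin condition with horizon-independent constants. The rate with two actions and a uniform margin remains open.

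## A Proofs

Positive constants $C,c$ may change between lines. They depend only on $K,L$ in Sec. A.1 and only on $K$ afterwards. Constants $C_r,c_r$ also depend on a scale $r$. The horizon $T$ is always sufficiently large.

### A.1 Upper bound

**Lemma 1** (Steering and testing). *Suppose $K(SN^n+1)\le\sqrt T/N$, and the route always has $d$-length at most $\frac14\log T$. Then the visits are feasible and end by round $2T^{3/4}$. Under Assumption 1, with probability at least $1-3/T$, every tested point satisfies $\|\hat G(x)-G(P(x))\|_\infty\le(3L+1)/N$.*

*Proof.* The functions $\log x$ and $-\log(1-x)$ are increasing and sum to $\operatorname{logit}x$. Hence $|\log P_m(x)-\log P_m(x')|\le d(x,x')$. The targets $s_kP_m(x^k)$ are therefore nondecreasing in $k$, which proves feasibility.

Rounding and tests add at most $K+KSN^n\le\sqrt T/N$ rounds in total. Since $s_k\le T^{3/4}$, the time bound follows.

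Just before any test round at $x^k$, the vector of deployment counts is $s_kP(x^k)+e$, with $e\ge0$ and $\|e\|_1\le s_k/N$. At that time $t$, we thus have $\|p_t-P(x^k)\|_1\le2/N$. Also $t\ge\sqrt T\ge N^2\log T$, so $\delta_t\le1/N$. On the event of Assumption 1, it follows that $\|v_t-G(P(x^k))\|_\infty\le3L/N$.

Each block of $S$ test rounds starts at a stopping time. By Azuma–Hoeffding, its average reward is within $1/N$ of its average conditional mean, except with probability $2e^{-2S/N^2}\le2/T^2$. There are at most $T$ blocks. □

**Lemma 2** (Correctness of the search). *A forcing sub-box always exists, and the final cell is balanced. On the event of Lemma 1, $\operatorname{gap}(P(\hat x))\le C/N$.*

*Proof.* Extend the boundary labels of the whole grid arbitrarily and interpolate multilinearly. Component $i$ equals $+1$ on the lower $i$-face and $-1$ on the upper one. By the Poincaré–Miranda theorem, the interpolant has a zero. A cell containing that zero is balanced, so the whole grid is forcing.

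Suppose no sub-box of a forcing box were forcing. Choose for each sub-box an interior labelling with no balanced cell. Together with the observed boundary labels, these give a labelling of the parent with no balanced cell, a contradiction. Finally, a forcing cell has no interior grid points, so it is balanced.

Let $g=G(P(\hat x))$ and $\xi_i=\xi_i(\hat x;g)\in[-1,1]$. The maps $P$, $G$ and $\xi_i(\cdot\,;\cdot)$ are Lipschitz. Hence every corner $x$ of the final cell has $|\xi_i(x;\hat G(x))-\xi_i|\le C/N$.

Some corner has label $+1$ in coordinate $i$, so either $\hat x_i\le2/N$ or $\xi_i\ge-C/N$. Some corner has label $-1$, so either $1-\hat x_i\le2/N$ or $\xi_i\le C/N$. Therefore
$$\max\{g(i),W_{i+1}\}-W_i=(1-\hat x_i)\xi_i^++\hat x_i\xi_i^-\le C/N.$$
Backward induction on $i$ gives $W_1\ge g^\star-nC/N$. □

**Lemma 3** (Route length). *For any labels, the search can follow a route of $d$-length $O(\log N)$ if $n\le2$, and $O(N^{n-2})$ if $n\ge3$. The constants depend only on $n$.*

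*Proof.* The edge from $k/N$ to $(k+1)/N$ has length
$$\ell_k=\log\Big(1+\frac1k\Big)+\log\Big(1+\frac1{N-1-k}\Big)\le\frac2{\min\{k,N-1-k\}}\le2.\tag{4}$$

Let $B_j$ be the box after $j$ stages. The first cut reduces a side with $E\ge2$ edges to at most $2E/3$ edges. So each side of $B_j$ has at most $E_j=\max\{1,(2/3)^jN\}$ edges, and there are $O(\log N)$ stages.

By (4), the second cut reduces logit length $\lambda$ to at most $\lambda/2+1$. This bound also holds when the cut is ignored or the side has one edge. Hence $\operatorname{diam}B_j\le n(2^{1-j}\log N+2)$.

Stage $j$ visits at most $2n3^n$ faces. Each move between faces, and the move to the next stage, costs at most $\operatorname{diam}B_j$.

*Case $n\le2$.* Each face is a point or an axis-parallel segment, which we walk in order. Stage $j$ costs $O(\operatorname{diam}B_j)$. The sum over stages is $O(\log N)$.

*Case $n\ge3$.* Write $E=E_j$. Split each face into at most $(E+1)^{n-3}$ two-dimensional rectangles. In a rectangle, join the vertex with indices $(a,b)$ to $(a+1,b)$ or $(a,b+1)$, whichever edge is shorter. On the last row and column, use the only available edge. This defines a spanning tree rooted at the top corner.

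By (4), the square roots of the lengths of at most $E$ distinct edges on an axis sum to at most $2\sum_{k\le E}\sqrt{2/k}\le4\sqrt{2E}$. The tree therefore has length at most
$$\sum_{a,b}\min\{\ell_a,\ell_b\}+4E\le\Big(\sum_a\sqrt{\ell_a}\Big)\Big(\sum_b\sqrt{\ell_b}\Big)+4E\le36E.$$
A depth-first traversal costs at most $72E$. Moving to the next rectangle costs at most $\operatorname{diam}B_j\le2nE$. Stage $j$ thus costs $O(E_j^{n-2})$, and the geometric sum is $O(N^{n-2})$. □

**Lemma 4** (Holding a mixture). *Suppose a controller chooses $\hat p$ at a stopping time $\tau\le\tau_0$, and afterwards draws independently from $\hat p$. Under the assumptions of Theorem 1(a),*
$$\mathbb EX_T\le C\big(T\,\mathbb E\operatorname{gap}(\hat p)+\tau_0\log T+\sqrt{T\log T}\big).$$

*Proof.* Split $\sum_{s\le t}(e_{m_s}-\hat p)$ at $\tau$. The first part has $\ell_1$ norm at most $2\tau_0$. The second has expected $\ell_1$ norm at most $\sqrt{Kt}$. With $g=G(\hat p)$, this and Assumption 1 give
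$$\mathbb E\|p_t-\hat p\|_1+\mathbb E\|v_t-g\|_\infty\le C(\tau_0/t+\delta_t).$$
Summing over $t$ bounds $\mathbb ED_T^g$. By (2),
$$\mathfrak R_T^g\le T\operatorname{gap}(\hat p)+T\|p_T-\hat p\|_1,\qquad \mathfrak S_T\le\mathfrak R_T^g+2T\|v_T-g\|_\infty.$$
This handles $\mathfrak C_T$ and $\mathfrak S_T$. For $\mathfrak R_T$, apply (1) and Assumption 2. □

*Proof of Theorem 1(a).* Take $N=\lfloor T^{c}\rfloor$ with $c\le1/11$ if $K\le3$, and $N=\lfloor c(\log T)^{1/(K-3)}\rfloor$ otherwise. For $c$ small enough in terms of $K$, Lemma 3 bounds the route length by $\frac14\log T$. The other condition of Lemma 1 holds for large $T$. Lemma 2 gives $\mathbb E\operatorname{gap}(P(\hat x))\le C/N+3/T$. Apply Lemma 4 with $\tau_0=2T^{3/4}$. □

### A.2 Properties of the hard instances

**Lemma 5** (The learners track the frequencies). *There is $C_1=C_1(K)$ with the following property. For every $H$ and every controller, with probability at least $1-1/T$, the following holds for all $m$ and all $C_1\log T\le t\le T$. After $t$ rounds, learner $m$ has $V\succeq tI/C_1$, and its payoff action is $(m,q_t^m)$ with*
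$$\|q_t^m-p_t\|_1\le C_1\delta_t.$$

*Proof.* Among the first $t$ rounds, let $A_j$ count anchor-$j$ rounds. Let $U_j$ count probe rounds in which configuration $j$ was deployed, and $U'_j$ those in which action $j$ was played.

The configuration is chosen before the context. So Azuma–Hoeffding and a union bound give, with probability at least $1-1/T$,
$$|A_j-\nu t|\le2t\delta_t,\qquad|U_j-\nu t\,p_t(j)|\le2t\delta_t\qquad\text{for all }j\text{ and }t\le T.$$
We work on this event.

Payoff features have norm at most $1/T$. For every learner, therefore,
$$V=\operatorname{diag}(A+U')+R,\qquad \sum\psi y=A+e,\qquad 0\preceq R\preceq2I,\quad\|e\|_2\le1.$$
For $t\ge C\log T$ we have $A_j\ge\nu t/2$, so $V\succeq\nu tI/2$. Put $\theta^0_j=A_j/(A_j+U_j')\in[\nu/2,1]$. Then
$$\hat\theta-\theta^0=V^{-1}(e-R\theta^0)=O(1/t).$$
The bonus is a seminorm in $\psi$ bounded by $C\delta_t\|\psi\|_2$.

After enlarging the threshold $C\log T$, all coordinates of $\hat\theta$ are positive. Moreover, learner $m$ gives probe action $m$ a positive score and all other probe actions negative scores. Thus $|U'_j-U_j|\le C\log T\le Ct\delta_t$, and consequently
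$$\|\hat\theta-u(p_t)\|_2\le C\delta_t.$$

In the payoff context, actions $(j,q)$ with $j\ne m$ have score zero, and actions $(m,q)$ have positive score. Multiplied by $T$, the score of $(m,q)$ is
$$\|u(p_t)\|_2\Big(1-\tfrac12\|w(q)-w(p_t)\|_2^2\Big)+\eta(w(q)),$$
where $\eta$ collects the estimation error and the bonus, and is $C\delta_t$-Lipschitz. Here $\|u(p_t)\|_2\ge\sqrt K/2\ge1$.

Choose $q'\in\mathcal Q$ with $\|q'-p_t\|_1\le K/T$. Let $b$ and $b'$ be the Euclidean distances from $w(p_t)$ to $w(q_t^m)$ and $w(q')$. Then $b'\le C\delta_t$. If $b>b'$, optimality of $q_t^m$ gives $(b^2-b'^2)/2\le C\delta_t(b+b')$. In either case $b\le C\delta_t$.

Finally, $w$ has the inverse $q_j=(K+1)w_j^{-1}/\sum_iw_i^{-1}-1$. This formula is Lipschitz on $[1/(2\sqrt K),1]^K$, which contains $w(\Delta)$. □

**Lemma 6** (From residuals to costs). *For every $\varrho_0$-admissible $\Psi$, the instance (3) satisfies Assumptions 1 and 2 with a constant $L_K$. There is $c_0=c_0(K)>0$ such that, on the event of Lemma 5 and for $\epsilon\ge T^{-1/4}$,*
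$$\min_{1\le t\le T}\|F(p_t)\|_1\ge\epsilon\quad\Longrightarrow\quad\min\{\mathfrak C_T,\mathfrak S_T,\mathfrak R_T\}\ge c_0T\epsilon.$$

*Proof.* The map $F$ is $n$-Lipschitz for $\|\cdot\|_1$, and $\|F\|_1\le K$. So each $H_m$ is 1-Lipschitz, and
$$\frac{\|F(p)\|_1}{3K}\le1-H_m(p)\le\frac{\|F(p)\|_1}{K}\le1.\tag{5}$$
By Lemma 5, $v_t(m)=\nu(K+H_m(q_t^m))$ for $t\ge C_1\log T$. Hence Assumption 1 holds with $G_m=\nu(K+H_m)$. Earlier rounds are covered because there $\delta_t\ge C_1^{-1/2}$.

*The oracle value.* The map $z\mapsto z-\Psi(z)$ sends the $\ell_1$ ball of radius $\varrho_0$ into itself. By Brouwer's theorem, $\Psi$ has a zero $z^\star$ in that ball. Setting $p_K=(1-\sum_iz_i^\star)/K$ and $p_i=p_K+z_i^\star$ gives a zero of $F$ in $\Delta$. Rounding it to $\mathcal Q$ shows that
$$\nu(K+1)-K/T\le\mu^\star\le\nu(K+1).\tag{6}$$

*The gap.* The vector $F(p)$ is within $\varrho_0$ of $(p_m-p_K)_{m\le K}$ in $\ell_1$. An index $m$ maximizing $F_m(p)$ therefore has $p_m\ge1/K-\varrho_0=1/(2K)$. Since $F_K=0$, we also have $\max_jF_j-\min_jF_j\ge\|F\|_1/K$. Thus
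$$\operatorname{gap}(p)=\frac{\nu}{3K}\sum_mp_m\Big(F_m(p)-\min_jF_j(p)\Big)\ge\frac{\nu\|F(p)\|_1}{6K^3}.\tag{7}$$
Together, (5)–(7) give Assumption 2 with constant $6K^2$.

*The costs.* For $t\ge T/2$, we have $\delta_t=o(T^{-1/4})$. So (7) gives $\operatorname{gap}(v_t,p_t)\ge\gamma$, where $\gamma=\nu\epsilon/(12K^3)$. By (2), $\mathfrak S_T\ge\gamma T$.

Now fix any $g$. If $\|v_t-g\|_\infty\ge\gamma/4$ for all $T/2\le t<T$, then $D_T^g\ge\gamma\lfloor T/2\rfloor/4$. Otherwise some such $t$ has $\operatorname{gap}(g,p_t)\ge\gamma/2$, and then $\mathfrak R_T^g\ge\mathfrak R_t^g\ge\gamma T/4$. This bounds $\mathfrak C_T$.

Finally, (5) and (6) give, for every $m$ and $t\ge T/2$,
$$\mu^\star-v_t(m)\ge\frac{\nu\epsilon}{3K}-\frac KT-L_K\delta_t\ge c\epsilon.$$
The other summands of $\mathfrak R_T$ are nonnegative. □

### A.3 Lower bound

A *Brouwer function* is a map $\phi:[N]^n\to\{0,\pm e_1,\dots,\pm e_n\}$ with two properties. First, $x+\phi(x)\in[N]^n$ for all $x$. Second, $\|\phi(x)-\phi(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$.

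**Fact** (Chen & Teng, 2007, Theorem 2.2). *For each $n\ge2$ there is $a_n>0$ such that, for all large $N$, every randomized algorithm that finds a zero of a Brouwer function on $[N]^n$ makes at least $a_nN^{n-1}$ expected queries on some input.*

Consequently, an algorithm limited to $a_nN^{n-1}/3$ queries fails to query a zero with probability at least $1/2$ on some input. Otherwise, repeating it until success would contradict the Fact.

Fix $r>0$ and put $h=r/(N-1)$. Identify $[N]^n$ with $\{0,h,\dots,r\}^n$. Let $\tilde\phi$ be the multilinear interpolation of $\phi$, and let $\Pi$ be coordinatewise projection onto $[0,r]^n$. Define
$$\Phi_\phi(z)=z-\Pi z-\tfrac h2\,\tilde\phi(\Pi z).$$

**Lemma 7** (A nonexpansive embedding). *The map $\Phi_\phi$ is $Kr$-admissible. Its value at $z$ is determined by $\phi$ at the corners of a cell containing $\Pi z$. If none of these corners is a zero of $\phi$, then $\|\Phi_\phi(z)\|_1\ge h/2$.*

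*Proof.* Each partial derivative of $\tilde\phi$ has $\ell_1$ norm at most $2/h$, so $\frac h2\tilde\phi$ is 1-Lipschitz. In each coordinate, both $\Pi z$ and $z-\Pi z$ are nondecreasing. Hence
$$\|(z-\Pi z)-(z'-\Pi z')\|_1+\|\Pi z-\Pi z'\|_1=\|z-z'\|_1,$$
and $\Phi_\phi$ is 1-Lipschitz. Also $\|\Phi_\phi(z)-z\|_1\le nr+h/2\le Kr$. The second claim is immediate from the definition.

The first property of $\phi$ gives $\tilde\phi_i\ge0$ on the lower $i$-face and $\tilde\phi_i\le0$ on the upper one. So $z-\Pi z$ and $-\tilde\phi(\Pi z)$ never have opposite signs in a coordinate. Therefore $\|\Phi_\phi(z)\|_1\ge\frac h2\|\tilde\phi(\Pi z)\|_1$.

By the second property, no cell has both $e_i$ and $-e_i$ among its corner values. If no corner value is zero, every convex combination of them thus has $\ell_1$ norm one. □

**Lemma 8** (Hiding the zeros). *Let $K\ge4$ and $0<r\le\varrho_0/K$, and let $T$ be large in terms of $K$ and $r$. For every $(\varrho_0-Kr)$-admissible $\Psi$ and every controller, there is a $Kr$-admissible $\Phi$ such that, in the instance defined by $\Phi\circ\Psi$,*
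$$\Pr\Big(\min_{1\le t\le T}\|F(p_t)\|_1\ge c_r(\log T)^{-1/(K-3)}\Big)\ge\frac25.$$

*Proof.* The composition is 1-Lipschitz and displacements add, so it is $\varrho_0$-admissible. For a small $\kappa\in(0,1)$ chosen below, set
$$N=\big\lceil(\kappa^{-2}\log T)^{1/(n-2)}\big\rceil,\qquad t_0=\lceil\kappa N^{n-1}\rceil.$$
Then $\log T\le\kappa^2N^{n-2}$ and $(N\delta_{t_0})^2\le\kappa N$. For large $T$, also $t_0\ge\max\{1,C_1\}\log T$.

*Simulation.* Given query access to $\phi$, we simulate the controller on the instance defined by $\Phi_\phi\circ\Psi$. When a payoff action $(j,q)$ is played, we evaluate $F(q)$ to generate its reward. We also evaluate $F(p_t)$ after each round. By Lemma 7, each evaluation needs only the $2^n$ corners of one cell. We store answers, so no query is repeated. Nothing else in the interaction depends on $\phi$.

*Counting cells.* Work on the event of Lemma 5. The first $t_0$ rounds use at most $2t_0$ cells. Every later evaluation is at some $p_t$ or $q_t^m$ with $t\ge t_0$.

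Consider a phase $s\le t<2s$ with $s=2^it_0$, and put $\sigma=1/N+\delta_s\le2$. Since $\|p_{t+1}-p_t\|_1\le2/(t+1)$, the frequencies travel a distance of at most $2$ during the phase. They are thus covered by at most $1+2/\sigma\le4/\sigma$ balls of radius $\sigma$. Enlarging the radii to $(1+C_1)\sigma$ also covers all $q_t^m$ in the phase.

The map $p\mapsto\Pi\Psi(z(p))$ is $n$-Lipschitz, and $N\sigma\ge1$. So the image of each enlarged ball meets at most $C_r(N\sigma)^n$ cells. The phase therefore uses at most $C_rN(1+N\delta_s)^{n-1}$ cells.

There are $O(\log T)$ phases, and $\delta_s$ decays geometrically over them. The total number of queries is at most
$$C_r\Big(t_0+N\log T+N(\kappa N)^{(n-1)/2}\Big)\le C_r\,\kappa N^{n-1},$$
where the last step uses $n\ge3$. The constant $C_r$ does not depend on $\kappa$.

*Applying the Fact.* Choose $\kappa$ so that $C_r\kappa\le a_n/3$, and abort the simulation if it would exceed $a_nN^{n-1}/3$ queries. For some $\phi$, no zero is queried with probability at least $1/2$. The simulation does not abort on the event of Lemma 5. So with probability at least $1/2-1/T\ge2/5$, it completes all $T$ rounds without querying a zero. Lemma 7 then gives $\|F(p_t)\|_1\ge h/2\ge r/(2N)$ for all $t$. Take $\Phi=\Phi_\phi$, and recall that $n-2=K-3$. □

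*Proof of Theorem 1(b).* Apply Lemma 8 with $\Psi$ the identity and $r=\varrho_0/K$. Its event and that of Lemma 5 hold together with probability at least $2/5-1/T\ge1/3$. Lemma 6 completes the proof. □

### A.4 A fixed hard instance

*Proof of Theorem 2.* Modify Sec. 5 as follows. Take $\mathcal Q=\Delta$ and $\zeta=0$, use the payoff feature $w(q)$ in place of $w(q)/T$, and omit payoff rounds from the regression. The instance no longer depends on $T$. The proof of Lemma 5 applies for every large $T$, now with $R=I$, $e=0$ and $q'=p_t$, and with no rescaling of the score. Lemmas 6 and 8 follow as before.

Start from $\Psi_0=\mathrm{id}$, $T_0=1$ and $r_1=\varrho_0/(2K)$. Given $\Psi_{k-1}$ and $r_k$, choose $T_k>T_{k-1}$ large enough that Lemmas 6 and 8 apply, $T_k\ge20$, and
$$\epsilon_k:=c_{r_k}(\log T_k)^{-1/(K-3)}\ge2T_k^{-1/4},\qquad \omega_{T_k}\le c_0c_{r_k}/2.$$
Let $\Phi_k$ be given by Lemma 8 for $\Psi_{k-1}$, $r_k$ and $T_k$. Put
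$$\Psi_k=\Phi_k\circ\Psi_{k-1},\qquad r_{k+1}=\min\{r_k/2,\ 1/(20KT_k)\}.$$
Since $\sum_kKr_k\le\varrho_0$, the admissibility condition of Lemma 8 holds at every step.

We have $\|\Psi_k-\Psi_{k-1}\|_1\le Kr_k$ pointwise. So the maps converge uniformly to a $\varrho_0$-admissible $\Psi_\infty$, with
$$\sup_z\|\Psi_\infty(z)-\Psi_k(z)\|_1\le2Kr_{k+1}\le\frac1{10T_k}.$$
By (3), the mean rewards of the instances for $\Psi_k$ and $\Psi_\infty$ differ by at most $1/(10T_k)$. Couple the two runs using the same contexts, the same controller randomness, and the same uniform variables for the Bernoulli rewards. They agree through round $T_k$ with probability at least $9/10$.

Hence, in the limit instance, with probability at least $\frac25-\frac1{10}-\frac1{T_k}\ge\frac14$, the event of Lemma 5 holds and
$$\min_{1\le t\le T_k}\|F(p_t)\|_1\ge\epsilon_k-\frac1{10T_k}\ge\frac{\epsilon_k}2.$$
By Lemma 6, all three costs at horizon $T_k$ are then at least
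$$c_0T_k\epsilon_k/2\ge\omega_{T_k}T_k/(\log T_k)^{1/(K-3)}.$$
Each of these events has probability at least $1/4$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/4$. □
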